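\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}[1]{{\sf\small #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\Int}{\mathcal{I}nt}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\title{CertSum: The Capacity of Floatless Gradient Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

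\begin{document}
\maketitle

\begin{abstract}
Floatless methods such as \alg{IntSGD} communicate through an adder that sums one $b$-bit integer from each of $n$ devices. We determine the capacity of this adder. To average $n$ vectors from the unit ball of $\R^d$ with a guaranteed error of at most $\varepsilon$, it is necessary and sufficient to perform $(1+o(1))\,d\ln(1/\varepsilon)/\phi(2^b/n)$ additions in expectation, where $\phi(t)=(1+t)\ln(1+t)-t\ln t$. Here $\varepsilon\to0$ and then $\min\{n,2^b\}/\ln n\to\infty$. The lower bound uses the polynomial method for cap sets. It covers every interactive protocol, including those with error feedback, nonlinear encoders or deliberate overflow. The upper bound is attained by a new algorithm, \alg{CertSum}, which certifies that no overflow has occurred. Thus, for a fixed word size, traffic must grow almost linearly in $n$, and we show that this persists at constant accuracy. For guarantees in expectation, we prove that the critical number of devices moves from $2^b$ to $4^b$, for all protocols in bounded dimension and for two broad classes of protocols in any dimension.
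\end{abstract}

\section{Introduction}\label{sec:intro}

In data-parallel training, $n$ devices cooperate to solve
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x)\Big],
\end{equation}
and most of their communication goes into averaging gradients. All-reduce is the preferred primitive for this task because the amount of data that a device sends and receives hardly grows with $n$.

\paragraph{Aggregation with integers.} Several systems perform the sum in integer arithmetic. Examples are the programmable switches of SwitchML \citep{sapio}, homomorphic compression \citep{thc} and secure aggregation \citep{bonawitz}. \citet{intsgd} proved that rounding to integers with a shared adaptive scale preserves the rates of \alg{SGD}. They ran their method, \alg{IntSGD}, with 8-bit and 32-bit words, and named its compression ratio of at most 4 as a limitation.

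The obstacle to narrower words is overflow. The usual remedy reserves $\log_2 n$ guard bits in each word, which leaves no room for data once $n\ge2^b$. It is far from clear that this price has to be paid. The devices could spread a number over many words, exploit wrap-around, keep local memory, and adapt to the sums they have already seen. It has been known since \citet{km} that modular sums of encoded data can be much cheaper than the data themselves. We therefore ask:
\begin{center}
\emph{How many $b$-bit additions does the best possible method need?}
\end{center}

\paragraph{Known lower bounds.} Counting the possible outputs shows that accuracy $\varepsilon$ requires about $d\log_2(1/\varepsilon)/b$ words, which does not grow with $n$. The zero-sum theorem of \citet{olson} implies that a deterministic protocol needs $n/(2^b-1)$ words to add $n$ bits exactly, which does not grow with $d$. Lower bounds for secure aggregation such as those of \citet{chen} rest on the security constraint and the entropy of the sum. \citet{azimi} shows that the modulus must be of order at least $\sqrt n$ for a particular digit-by-digit interface. The bounds for distributed estimation of \citet{bgmnw} and \citet{bho} charge for each device's message separately, whereas an adder serves all devices at once. To our knowledge, no earlier lower bound for an adder grows with the product $nd$.

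\subsection{Contributions}

Table~\ref{tab:compare} places our results next to the earlier bounds. Throughout, $n\ge2$, $q\eqdef2^b$, and
\[
\phi(t)\eqdef(1+t)\ln(1+t)-t\ln t
\]
is the entropy of a geometric random variable with mean $t$.

\begin{table}[t]
\centering\small
\caption{Number of words needed with $n$ devices and modulus $q=2^b$. The notation $\widetilde\Theta$ hides logarithmic factors. Corollary~\ref{cor:main} gives the parameter ranges, and the last row takes $q^2\le n$.}
\label{tab:compare}
\renewcommand\arraystretch{1.4}
\begin{tabular}{llll}\toprule
Guarantee & Protocols & Words & Reference\\\midrule
Sure error $\varepsilon$ & all & $\ge d\ln(1/\varepsilon)/\ln q$ & counting\\
Exact sum & deterministic & $\ge n/(q-1)$ & \citet{olson}\\
Sure error $\varepsilon\to0$ & all & $(1+o(1))\,d\ln(1/\varepsilon)/\phi(q/n)$ & Theorems~\ref{th:lower}, \ref{th:upper}\\
Sure constant error & all & $\widetilde\Theta(nd/q)$ & Theorem~\ref{th:const}\\
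Linear speedup & Assumption~\ref{as:local} ($\ell=\cO(1)$) or \ref{as:safe} & $\widetilde\Theta(nd/q^2)$ & Theorem~\ref{th:stoch}\\\bottomrule
\end{tabular}
\end{table}

$\bullet$ \textbf{Capacity.} Under a sure accuracy guarantee, one word delivers at most $\phi(q/n)+(\ln q)/n$ nats of the solution. The bound places no restriction on encoders, local memory, local computation or interaction. It applies to every deterministic optimization method, and to every randomized one whose accuracy is certain.

$\bullet$ \textbf{CertSum.} We give a protocol that asymptotically attains $\phi(q/n)$ nats per word, for every value of the ratio $q/n$. It uses no guard bits.

$\bullet$ \textbf{Low accuracy.} A small constant error already requires $\Omega\big(nd/(q\ln(2n/q))\big)$ words when $n\ge q$.

$\bullet$ \textbf{Stochastic gradients.} If accuracy is required only in expectation, linear speedup costs $\widetilde\Theta(nd/q^2)$ words when $n\ge q^2$. We prove this for coordinate-wise encoders with arbitrary overflow, and for arbitrary encoders with rare overflow. With neither restriction, our lower bound is smaller by a factor of $d$.

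\section{Integer Adders and CertSum}\label{sec:model}

A \emph{protocol} proceeds in steps. In each step, every device submits an integer, and all devices learn the sum of these integers modulo $q$. We call this sum a \emph{word}. A submitted integer may be any function of the device's data, its private randomness, the shared randomness and the earlier words. The decision to stop and the output $\hat x$ are functions of the words and the shared randomness. The \emph{cost} is the number of words, and the sequence of words is the \emph{transcript}. For example, one all-reduce of a buffer of length $d$ costs $d$ words. A device can also broadcast, by having all others submit zero.

\subsection{Sure accuracy}

Consider the simplest instance of \eqref{eq:main},
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac12\|x-a_i\|^2,\qquad \|a_i\|\le1,\qquad x^*=\frac1n\sum_{i=1}^na_i,
\end{equation}
where device $i$ knows $a_i$. Solving it is the same task as averaging $n$ bounded gradients. A lower bound for \eqref{eq:quad} therefore applies both to a single aggregation and to a complete optimization method.

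A protocol is \emph{surely $\varepsilon$-accurate} if, for every input, with probability one it stops and $\|\hat x-x^*\|\le\varepsilon$. Its cost may be random. Let $W^*(\varepsilon)$ be the infimum, over these protocols, of the expected cost on the worst input.

\subsection{New algorithm: CertSum}

If all submitted integers are nonnegative, wrap-around can only decrease a word. Suppose that each device submits a nonnegative vector whose entries add up to a known number $k$. The received words then add up to $nk$ exactly when none of them has overflowed. \alg{CertSum} encodes data in such vectors so that decoding is linear. Its parameters are
\begin{gather*}
\delta\eqdef\sqrt{\frac{18\ln n}{\min\{n,q\}}},\qquad w\eqdef n^2,\qquad k\eqdef\lfloor(1-\delta)qn\rfloor,\\
\cM\eqdef\Big\{m\in\Z_{\ge0}^w:\sum_jm_j=k\Big\},\qquad B\eqdef\Big\lfloor\frac{|\cM|}{2n^5}\Big\rfloor,
\end{gather*}
and a prime $P\in[nB,2nB]$. Algorithm~\ref{alg:cert} adds one base-$B$ digit from each device.

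\begin{algorithm}[t]
\caption{\alg{CertSum}}\label{alg:cert}
\begin{algorithmic}[1]
\STATE \textbf{Input:} device $i$ holds $u_i\in\{0,\dots,B-1\}$
\REPEAT
\STATE Draw shared, independent and uniform $v\in\Z_P^w$ and $s_1,\dots,s_n\in\Z_P$
\FOR{each device $i=1,\dots,n$}
\STATE Draw $m_i$ uniformly from $\{m\in\cM:\ip vm\equiv u_i+s_i \pmod P\}$, or set $m_i=0$ if this set is empty
\ENDFOR
\STATE Use $w$ words to obtain $r=\sum_im_i \bmod q\in\{0,\dots,q-1\}^w$
\UNTIL{$\sum_jr_j=nk$}
\STATE \textbf{Return} $\big(\ip vr-\sum_is_i\big)\bmod P$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cert}
There is an absolute constant $\delta_0>0$ such that the following holds if $\delta\le\delta_0$. The value returned by \alg{CertSum} is always $\sum_iu_i$, each pass of the loop is the last with probability at least $1-2/n$, and $\ln B\ge(1-\cO(\delta))\,w\,\phi(q/n)$.
\end{lemma}

\textbf{Relation to earlier codes.} Detecting one-directional errors by a weight check goes back to \citet{berger}, and hashing by random subset sums appears in \citet{in}. \alg{CertSum} combines the two. Its encoder solves a subset-sum problem, and we make no claim that it is computationally efficient.

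\section{Analysis}\label{sec:analysis}

The lower bounds for sure accuracy are stated in terms of
\[
c_{n,q}\eqdef\phi(q/n)+\frac{\ln q}{n}.
\]

\paragraph{Challenges in the analysis.} In ordinary communication protocols, the inputs that produce a given transcript form a product set. With an adder they do not: they are the solutions of a system of congruences in arbitrary functions of the inputs. Arguments that only count bits cannot suffice either, since wide words solve the problem with $\cO(d\log(n/\varepsilon))$ bits in total. A proof has to use the fact that the modulus is small.

We use the polynomial method developed for cap sets by \citet{clp} and \citet{eg}, with the prime-power identity of \citet{bcc} and the ordering argument of \citet{st}. Over $\F_2$, the set of inputs with a given $W$-word transcript has an indicator of degree at most $qW$. This degree must be shared among $n$ devices. The same entropy count governs multicolored sum-free sets \citep{ls}. Here we turn it into an exchange lemma for interactive protocols (Lemma~\ref{lem:exchange}).

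\subsection{High accuracy: the capacity}

\begin{theorem}\label{th:lower}
For all $n$, $b$, $d$ and $\varepsilon>0$,
\[
W^*(\varepsilon)\ge\frac{d}{c_{n,q}}\ln\frac1{3n\varepsilon}.
\]
\end{theorem}

Applying \alg{CertSum} digit by digit gives the matching upper bound.

\begin{theorem}\label{th:upper}
If $\delta\le\delta_0$ and $0<\varepsilon\le1$, then
\[
W^*(\varepsilon)\le(1+\cO(\delta))\left(\frac{d}{\phi(q/n)}\ln\frac{20n}{\varepsilon}+n^2\right).
\]
\end{theorem}

\subsection{Constant accuracy}

Theorem~\ref{th:lower} says nothing for $\varepsilon\ge1/(3n)$, yet gradients are often aggregated coarsely. In that regime one transcript may serve many different sums, and a further argument is needed.

\begin{theorem}\label{th:const}
If $d\ge600$ and $\varepsilon\le1/128$, then $W^*(\varepsilon)\ge d/(4096\,c_{n,q})$.
\end{theorem}

\subsection{Stochastic gradients}

We now turn to guarantees in expectation, which is the form taken by the theory of \alg{IntSGD}. Let every $f_i$ equal $\frac12\|x-\theta\|^2$ for an unknown $\theta$ with $\|\theta\|\le R$. Each device has $T$ independent samples $\xi\sim\mathcal N(\theta,\frac{\sigma^2}{d}I)$, so that $x-\xi$ is a stochastic gradient with variance $\sigma^2$. An expected error of $\cO(\sigma^2/(sT))$ is an \emph{$s$-fold speedup}, and $s=n$ is linear speedup. We need one of two assumptions.

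\begin{assumption}[Local encoders]\label{as:local}
The coordinates are partitioned into fixed blocks of size at most $\ell$. Modulo $q$, each submitted integer is a sum of terms, each of which depends on the device's samples through one block only.
\end{assumption}

The case $\ell=1$ includes coordinate-wise rounding with shared adaptive scales, with or without error feedback, followed by any linear code modulo $q$. The case $\ell=d$ includes every protocol.

\begin{assumption}[Rare overflow]\label{as:safe}
Each step has a center, determined by the earlier words and the shared randomness. For every $\theta$ with $\|\theta\|\le R$, with probability at least $1-n^{-2}$, the unreduced sum in every step lies within $q/2$ of its center.
\end{assumption}

This describes protocols that read each word as a true integer sum, possibly after undoing wrap-around with a prediction. Their encoders are arbitrary.

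\begin{theorem}\label{th:stoch}
Suppose that a protocol uses at most $W\ge1$ words and satisfies Assumption~\ref{as:local} or~\ref{as:safe}. Then
\[
\sup_{\|\theta\|\le R}\E[f(\hat x)-f(x^*)]\ge\frac12\left(\frac{ST}{\sigma^2}+\frac{\pi^2}{R^2}\right)^{-1},
\]
where, for an absolute constant $C$,
\[
S=C\ell b\ln^2(2nd)\,\frac{q^2W}{d}\ \text{ under Assumption~\ref{as:local}},\qquad
S=3+C\ln(nq)\,\frac{q^2W}{d}\ \text{ under Assumption~\ref{as:safe}}.
\]
\end{theorem}

Randomized integer rounding, applied in groups of about $q^2$ devices, matches this bound.

\begin{proposition}\label{pr:stoch}
For every $s\in\{1,\dots,n\}$, some protocol satisfying both Assumption~\ref{as:local} with $\ell=1$ and Assumption~\ref{as:safe} achieves an $s$-fold speedup with $\widetilde\cO(d+sd/q^2)$ words.
\end{proposition}

\subsection{Explicit complexity results}

\begin{corollary}\label{cor:main}
(i) If $\delta\le\delta_0$, then both the lower and the upper limit of $W^*(\varepsilon)/(d\ln(1/\varepsilon))$ as $\varepsilon\to0$ equal
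\[
\frac{1+\cO\big(\sqrt{\ln n/\min\{n,2^b\}}\big)}{\phi(2^b/n)}.
\]
(ii) If $2^b\le n$, $d\ge600$ and $\varepsilon\le1/128$, then $W^*(\varepsilon)$ equals $nd\ln(1/\varepsilon)/2^b$ up to a factor $\cO(\ln^2n)$.

\noindent(iii) Let $T\ge\sigma^2/R^2$ and let $n$ be sufficiently large. Under Assumption~\ref{as:local} with $\ell=\cO(1)$, or under Assumption~\ref{as:safe}, linear speedup requires $\widetilde\Omega(nd/4^b)$ words, and $\widetilde\cO(d+nd/4^b)$ words suffice.
\end{corollary}

\section{Choice of the Word Size}

\subsection{Three regimes}

Measured in bits, the capacity $\phi(t)/\ln2$ with $t=2^b/n$ behaves as follows.
\begin{itemize}
\item As $t\to\infty$, it is $b-\log_2n+\log_2e+o(1)$. Reserving $\log_2n$ guard bits thus wastes only about $1.44$ bits per word.
\item At $t=1$, where guard bits fill the whole word, it is $2$ bits.
\item As $t\to0$, it is $(1+o(1))\,t\log_2(e/t)$. Each bit removed from the word then almost doubles the number of words.
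\end{itemize}

\subsection{Compression efficiency}

Narrower words can increase the number of bits sent. Take $n=4096$ and $\varepsilon\to0$. A 32-bit word with 12 guard bits delivers 20 bits of the sum. By Theorem~\ref{th:lower}, an 8-bit word delivers fewer than $0.35$ bits. Every surely accurate protocol on an 8-bit adder therefore sends over 14 times as many bits as the plain protocol on a 32-bit adder.

So, at scale, shrinking the word is not a way to raise the compression ratio. The ratio deteriorates once $b$ falls below about $\log_2n$ for sure guarantees, and below about $\frac12\log_2n$ in the setting of Corollary~\ref{cor:main}(iii). One must instead send fewer wide words, or leave the adder model by recompressing inside the network, as \citet{dynamiq} do.

\section{Conclusion}

We have shown that a $b$-bit adder shared by $n$ devices has asymptotic capacity $\phi(2^b/n)$ for surely accurate aggregation, over all interactive protocols. Two questions remain open. For very small moduli, $q=\cO(\ln n)$, our bounds on the capacity differ by a logarithmic factor. For guarantees in expectation, we have not proved that $\widetilde\Omega(nd/4^b)$ words are needed by protocols that both mix coordinates nonlinearly and overflow deliberately. For those protocols, Theorem~\ref{th:stoch} gives only $\widetilde\Omega(n/4^b)$.

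\paragraph{Reproducibility statement.} The paper contains no experiments. The model is defined in Section~\ref{sec:model}, and all proofs are in Appendix~\ref{sec:proofs}.

\appendix
\part*{Appendix}

\section{Proofs}\label{sec:proofs}

The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(t)\ge\ln(1+t)$. We use the standard estimates
\begin{equation}\label{eq:binom}
\frac{e^{w\phi(k/w)}}{w+k+1}\le\binom{w+k}{k}\le e^{w\phi(k/w)}\qquad(w\ge1,\ k\ge0).
\end{equation}

\subsection{Lower bounds for sure accuracy}

Restrict every $a_i$ to a finite set $\Omega$ and fix all randomness. For almost every such choice, a surely accurate protocol becomes a deterministic protocol that stops and is correct on all of $\Omega^n$. It suffices to bound from below the expected cost of this deterministic protocol on a uniform input.

Fix a transcript $\tau\in\{0,\dots,q-1\}^W$. Let $m_{ij}(y)\in\{0,\dots,q-1\}$ be the residue submitted by device $i$ in step $j$ when it holds $y$ and the earlier words are $\tau_1,\dots,\tau_{j-1}$. By induction on $j$, the inputs that produce $\tau$ form the set
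\[
A_\tau=\Big\{a\in\Omega^n:\ \sum_im_{ij}(a_i)\equiv\tau_j\pmod q\ \text{ for all }j\le W\Big\}.
\]
For $\alpha\in\Z_{\ge0}^W$, write $|\alpha|=\sum_j\alpha_j$ and define $\psi_{i,\alpha}:\Omega\to\F_2$ by
\[
\psi_{i,\alpha}(y)=\prod_j\binom{m_{ij}(y)}{\alpha_j}\bmod2.
\]
Let $V_i^k$ be the $\F_2$-span of the $\psi_{i,\alpha}$ with $|\alpha|\le k$, and let $V_i^{-1}=\{0\}$. Then $\dim V_i^k\le\binom{W+k}{k}$ for $k\ge0$. For $y\in\Omega$ and $H\subseteq\Omega$, put
\[
\deg_i(y,H)\eqdef\min\{k:\ \text{some }\psi\in V_i^k\text{ vanishes on }H\text{ and has }\psi(y)=1\},
\]
with $\min\varnothing=\infty$. These objects depend on $\tau$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $a\in A_\tau$ and $H_i\subseteq\Omega\setminus\{a_i\}$. If $\sum_i\deg_i(a_i,H_i)>qW$, then there is $a'\in A_\tau$ with $a'\ne a$ and $a_i'\in H_i\cup\{a_i\}$ for all $i$.
\end{lemma}

\begin{proof}
Since $q$ is a power of two, Lucas' theorem shows that for $z\ge0$ the number $\binom z{q-1}$ is odd exactly when $z\equiv-1\pmod q$. By Vandermonde's identity, the indicator of the $j$-th congruence therefore equals, modulo 2,
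\[
\binom{q-1-\tau_j+\sum_im_{ij}(a_i)}{q-1}=\sum_{e_0+\dots+e_n=q-1}\binom{q-1-\tau_j}{e_0}\prod_{i=1}^n\binom{m_{ij}(a_i)}{e_i}.
\]
Multiplying over $j$ expresses $1_{A_\tau}$ as an $\F_2$-combination of products $\prod_i\psi_{i,\alpha^i}(a_i)$ with $\sum_i|\alpha^i|\le qW$.

Choose finite integers $0\le k_i\le\deg_i(a_i,H_i)$ with $\sum_ik_i>qW$. Every function in $V_i^{k_i-1}$ that vanishes on $H_i$ also vanishes at $a_i$. By linear algebra, there is a functional
\[
\lambda_i(\psi)=\psi(a_i)+\sum_{y\in H_i}\gamma_{i,y}\psi(y),\qquad\gamma_{i,y}\in\F_2,
\]
that vanishes on $V_i^{k_i-1}$. Each product above has a factor with $|\alpha^i|\le k_i-1$. Hence $(\lambda_1\otimes\dots\otimes\lambda_n)(1_{A_\tau})=0$. The left-hand side is a linear combination of the values of $1_{A_\tau}$ on $\prod_i(H_i\cup\{a_i\})$, in which the point $a$ contributes $1$. So another point of this product lies in $A_\tau$.
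\end{proof}

\subsubsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
The Minkowski--Hlawka theorem provides a lattice packing of $\R^d$ with density at least $2^{-d}$. Scale the lattice to have minimum distance $3n\varepsilon$. By averaging, some translate of it meets the unit ball in a set $\Omega$ with $|\Omega|\ge(3n\varepsilon)^{-d}$.

Two inputs in $A_\tau$ have the same output, so their sums are within $2n\varepsilon$ of each other. These sums differ by a lattice vector, so they are equal.

Order $\R^d$ lexicographically, and let $D_i(y)=\deg_i(y,\{y'\in\Omega:y'>y\})$. Every $a\in A_\tau$ satisfies
\begin{equation}\label{eq:budget}
\sum_iD_i(a_i)\le qW.
\end{equation}
Otherwise Lemma~\ref{lem:exchange} would give a point of $A_\tau$ whose sum is strictly larger in the lexicographic order.

Each $y$ with $D_i(y)\le k$ has a witness in $V_i^k$ that equals $1$ at $y$ and $0$ at all larger points. These witnesses form a triangular system, so there are at most $\binom{W+k}k$ such $y$. For $0<z<1$, with $z^\infty=0$, this gives
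\[
\sum_{y\in\Omega}z^{D_i(y)}=(1-z)\sum_{k\ge0}z^k\,|\{y:D_i(y)\le k\}|\le(1-z)^{-W}.
\]
Together with \eqref{eq:budget}, we get $|A_\tau|\le z^{-qW}(1-z)^{-nW}$. The choice $z=q/(q+n)$ yields
\[
\ln|A_\tau|\le nW\phi(q/n).
\]

Now let $a$ be uniform on $\Omega^n$, with random transcript $\tau$ of length $W$. Transcripts form a prefix-free $q$-ary code, so the Shannon entropy satisfies $\mathrm H(\tau)\le\E[W]\ln q$. Therefore
\[
n\ln|\Omega|=\mathrm H(\tau)+\mathrm H(a\mid\tau)\le\E[W]\big(\ln q+n\phi(q/n)\big)=n\,c_{n,q}\,\E[W].\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:const}}

\begin{proof}
Take $\Omega=\{\pm d^{-1/2}\}^d$. For $u\in\Omega$, let $H_u=\{y\in\Omega:\ip uy\ge1/4\}$. Set
\[
W_0=\Big\lfloor\frac d{2048\,c_{n,q}}\Big\rfloor,\qquad k=\Big\lfloor\frac{16qW_0}n\Big\rfloor,\qquad K=e^{16W_0\phi(q/n)}.
\]
For a transcript of length at most $W_0$, \eqref{eq:binom} and $\phi(16t)\le16\phi(t)$ give $\dim V_i^k\le K$.

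\emph{Step 1: low degree rarely separates a point from $H_u$.} Fix such a transcript and a device $i$. We claim that, for independent uniform $y,u\in\Omega$,
\begin{equation}\label{eq:sep}
\Prob\big(\deg_i(y,H_u)\le k\big)\le2Ke^{-d/64}.
\end{equation}
Generate $J=\lceil e^{d/64}\rceil$ pairs $(y^j,u^j)$, treating the coordinates independently as follows. With probability $1/2$, all $2J$ vectors get the same uniform sign in the coordinate. Otherwise, the $y^j$ get independent uniform signs, and $u^j$ gets the sign opposite to that of $y^j$.

Each pair $(y^j,u^j)$ is uniform on $\Omega^2$. For $l\ne j$, the quantity $\ip{u^j}{y^l}$ is an average of $d$ independent signs with mean $1/2$. By Hoeffding's inequality, $\Prob(y^l\notin H_{u^j})\le e^{-d/32}$.

Call $j$ \emph{isolated} if $\deg_i(y^j,H_{u^j})\le k$ and $y^l\in H_{u^j}$ for all $l\ne j$. An isolated index has a witness in $V_i^k$ that equals $1$ at $y^j$ and $0$ at every other $y^l$. These witnesses are linearly independent, so at most $K$ indices are isolated. Taking expectations, the probability in \eqref{eq:sep} is at most $K/J+(J-1)e^{-d/32}\le2Ke^{-d/64}$.

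\emph{Step 2: most inputs have few exposed devices.} Call $y$ \emph{exposed} for $(\tau,i)$ if $\Prob_u(\deg_i(y,H_u)\le k)>1/4$. By \eqref{eq:sep} and Markov's inequality, the exposed points make up a fraction at most $p=8Ke^{-d/64}<1$ of $\Omega$.

There are at most $q^{W_0}$ complete transcripts of length at most $W_0$. For a uniform $a\in\Omega^n$, the probability that one of them has more than $n/2$ exposed $a_i$ is at most
\[
q^{W_0}2^np^{n/2}\le\big(32\,e^{16W_0c_{n,q}-d/64}\big)^{n/2}\le\big(32\,e^{-d/128}\big)^{n/2}\le\tfrac12.
\]

\emph{Step 3: all other inputs cost more than $W_0$.} Suppose that $a$ has a transcript $\tau$ of length at most $W_0$ and that at least $n/2$ of the $a_i$ are not exposed. For each of those $i$, a uniform $u$ satisfies
\begin{equation}\label{eq:good}
\deg_i(a_i,H_u)\ge k+1\quad\text{and}\quad\ip u{a_i}\le0
\end{equation}
with probability at least $1/2-1/4$. Fix $u$ such that \eqref{eq:good} holds on a set $I$ of at least $n/8$ devices.

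As long as $|I|\ge n/16$, we have $|I|(k+1)>qW_0$. Apply Lemma~\ref{lem:exchange} with $H_i=H_u$ for $i\in I$ and $H_i=\varnothing$ otherwise. It moves the input of at least one device of $I$ into $H_u$ and keeps the transcript. Delete the moved devices from $I$ and repeat.

In the end, more than $n/16$ devices have moved, and each has increased $\ip u{a_i}$ by at least $1/4$. The average has thus moved by more than $1/64\ge2\varepsilon$ while the output has stayed the same. This contradicts correctness.

Consequently, the cost is at least $W_0+1>d/(2048\,c_{n,q})$ with probability at least $1/2$.
\end{proof}

\subsection{Proofs for CertSum}

\subsubsection{Proof of Lemma~\ref{lem:cert}}

\begin{proof}
\emph{Rate.} We have $|\cM|=\frac w{w+k}\binom{w+k}k$ and $k/w\ge(1-2\delta)q/n$. By \eqref{eq:binom} and concavity,
\[
\ln\frac{|\cM|}{2n^5}\ge(1-2\delta)\,w\,\phi(q/n)-\cO(\ln(nq)).
\]
Since $\phi(q/n)\ge\ln(1+q/n)\ge1/n$ and $\ln(nq)\le2\ln n+\ln(1+q/n)$, we have $\ln(nq)=\cO(\frac{\ln n}n)\,w\,\phi(q/n)$. For small $\delta_0$, this gives the bound on $\ln B$ and also shows that $P>k$.

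\emph{Correctness.} We always have $r_j\le\sum_i(m_i)_j$ and $\sum_{i,j}(m_i)_j\le nk$. If $\sum_jr_j=nk$, then every $m_i$ lies in $\cM$ and $r=\sum_im_i$ over the integers. In that case $\ip vr-\sum_is_i\equiv\sum_iu_i\pmod P$, and $0\le\sum_iu_i<P$.

\emph{The messages are nearly uniform.} Given $v$, the $m_i$ are independent, and each target $u_i+s_i$ is uniform in $\Z_P$. The total variation distance from the law of $m_i$ to the uniform law on $\cM$ equals the distance $\Delta_v$ from the law of $\ip vm$, for uniform $m\in\cM$, to the uniform law on $\Z_P$.

Because $P>k$, distinct elements of $\cM$ are distinct modulo $P$, and they collide under $\ip v\cdot$ with probability $1/P$. The expected collision probability of $\ip vm$ is thus at most $1/P+1/|\cM|$. By Cauchy--Schwarz, $\E\Delta_v\le\frac12\sqrt{P/|\cM|}\le1/(2n^2)$. At a cost of $1/(2n)$ in probability, we may therefore take the $m_i$ to be independent and uniform on $\cM$.

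\emph{Overflow is rare.} Let $t=k/w\le(1-\delta)q/n$. For uniform $m\in\cM$ and $0\le l\le k$,
\[
\E\binom{m_j}l=\frac{\binom{w+k-1}{k-l}}{\binom{w+k-1}k}=\frac{k(k-1)\cdots(k-l+1)}{w(w+1)\cdots(w+l-1)}\le t^l.
\]
Hence $\E(1+z)^{m_j}\le(1-tz)^{-1}\le e^{tz+t^2z^2}$ for $0\le tz\le1/2$. Markov's inequality with $z=\delta/(1+2q/n)$ gives
\[
\Prob\Big(\sum_i(m_i)_j\ge q\Big)\le\exp\Big(-\delta qz+\frac{qz^2}2\Big(1+\frac{2q}n\Big)\Big)=\exp\Big(-\frac{\delta^2}{2/q+4/n}\Big)\le n^{-3}.
\]
By a union bound over the $w=n^2$ words, a pass fails with probability at most $1/n+1/(2n)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
Let $z_i\in\Z^d$ be the nearest integer vector to $\frac{\sqrt d}{2\varepsilon}a_i$. Then $\|z_i\|\le\sqrt d/\varepsilon$, and $\sum_iz_i$ determines $x^*$ to within $\varepsilon$. Two possible sums differ by an integer vector of norm at most $2n\sqrt d/\varepsilon$. A volume comparison shows that there are at most $(\sqrt{2\pi e}\,(2n/\varepsilon+1/2))^d\le(10n/\varepsilon)^d$ such vectors.

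Choose a prime $Q$ with $(10n/\varepsilon)^d<Q\le(20n/\varepsilon)^d$. Each nonzero difference is nonzero modulo $Q$, so a random linear map $\Z^d\to\Z_Q$ sends it to zero with probability $1/Q$. By a union bound, some linear map $h$ is injective on the possible sums.

The devices write $h(z_i)\in\{0,\dots,Q-1\}$ in base $B$ and add each of the $\lceil\ln Q/\ln B\rceil$ digits with \alg{CertSum}. This determines $h(\sum_iz_i)$, and hence $\sum_iz_i$. By Lemma~\ref{lem:cert}, each digit costs at most $w/(1-2/n)$ words in expectation, and the bound follows.
\end{proof}

\subsection{Proofs for stochastic gradients}

The next lemma adapts the clean-up technique for parity decision trees \citep{btw,gtw} to sums modulo $q$. Its counting step is in the spirit of \citet{kps}.

\begin{lemma}\label{lem:clean}
Let $\beta$ be uniform on $\{0,1\}^N$, let $\epsilon_u=2\beta_u-1$, and let $v_1,\dots,v_N\in\R^d$ have norm at most $1$. Let $\tau$ consist of the answers to $W\ge1$ adaptively chosen queries of the form $\ip\chi\beta\bmod q$. Then
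\[
\E\Big\|\E\Big[\sum_u\epsilon_uv_u\,\Big|\,\tau\Big]\Big\|^2=\cO\big(q^2bW\ln(2N)\big).
\]
\end{lemma}

\begin{proof}
Put $t=q^{-2}$ and $\kappa=3q^2\ln(2N)$. For $U\subseteq\{1,\dots,N\}$, call a subgroup $\Lambda\le\Z_q^U$ \emph{spread} if every subgroup $\Lambda'\le\Lambda$ satisfies $|\supp\Lambda'|\ge\kappa\log_2|\Lambda'|$. Here $\supp\Lambda'$ is the union of the supports of its elements. Write $|\chi|$ for the size of the support of $\chi$.

\emph{Step 1: spread groups have few light elements.} Let $\Lambda$ be spread. Give each coordinate an independent exponential clock of rate one. Let $\Lambda(s)$ consist of the elements of $\Lambda$ that vanish on all coordinates whose clocks have rung by time $s$.

The integer $m(s)=\log_2|\Lambda(s)|$ drops by at least one at rate $|\supp\Lambda(s)|\ge\kappa m(s)$. Put $\rho(s)=e^{-\kappa(t-s)}$. The process $(1+\rho(s))^{m(s)}$ grows at rate $\kappa m\rho(1+\rho)^{m-1}$ between jumps, and the jumps decrease it at least at this rate in expectation. It is therefore a supermartingale on $[0,t]$. Since $m(0)\le N$,
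\begin{equation}\label{eq:light}
\sum_{\chi\in\Lambda}e^{-t|\chi|}=\E\,2^{m(t)}\le(1+e^{-\kappa t})^{N}\le1+\frac1{4N^2}.
\end{equation}

\emph{Step 2: spread constraints hide pairs of bits.} Let $E$ be a nonempty event that fixes $\ip\chi{\beta_U}\bmod q$ for all $\chi$ in a spread group $\Lambda$. Let $I\subseteq U$ have one or two elements. Expand $1_E$ in the characters indexed by $\Lambda$, and average over the bits outside $I$. Each such bit with $\chi_u\ne0$ contributes a factor of modulus at most $\cos(\pi/q)\le e^{-t}$. By \eqref{eq:light},
\[
\big|\,|\Lambda|\,\Prob(E\mid\beta_I)-1\big|\le\sum_{\chi\ne0}e^{-t(|\chi|-2)}\le\frac1{2N^2}.
\]
Bayes' rule gives
\begin{equation}\label{eq:hide}
\Big|\E\Big[\prod_{u\in I}\epsilon_u\,\Big|\,E\Big]\Big|\le N^{-2}.
\end{equation}

\emph{Step 3: clean-up.} We maintain a set $U$ of hidden bits, initially all of them, and the group $\Lambda$ generated by the queries so far, restricted to $U$. When a new query is chosen, add it to $\Lambda$. While some subgroup $\Lambda'$ violates the spread condition, remove $\supp\Lambda'$ from $U$. Then reveal the removed bits and the answer to the query.

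A query raises $\log_2|\Lambda|$ by at most $b$. A removal lowers it by at least $\log_2|\Lambda'|>|\supp\Lambda'|/\kappa$. Hence the set $D$ of all revealed bits satisfies $|D|\le\kappa bW$.

Let $\cF_j$ be the information revealed after $j$ queries. The set of bits removed at query $j$ is determined by $\cF_{j-1}$. Given $\cF_j$, the hidden bits are uniform conditioned on an event as in Step~2.

For $u\ne u'$, condition on $\cF_{j-1}$, where $j$ is the query at which the later of the two is removed. Then \eqref{eq:hide} gives $|\E[\epsilon_u\epsilon_{u'}1_{\{u,u'\in D\}}]|\le N^{-2}$. It follows that
\[
\E\Big\|\sum_{u\in D}\epsilon_uv_u\Big\|^2\le\kappa bW+1.
\]
Also, $\|\E[\sum_{u\notin D}\epsilon_uv_u\mid\cF_W]\|\le1$ by \eqref{eq:hide}. Since $\cF_W$ determines $\tau$, Jensen's inequality bounds the quantity in the lemma by $2\kappa bW+4$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:stoch}}

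\begin{proof}
Let $\omega$ denote all randomness of the protocol and $\tau$ its transcript. Let $\bar\xi_i$ be the sample mean of device $i$, and put $G_i=\frac{\sqrt{dT}}\sigma(\bar\xi_i-\theta)\sim\mathcal N(0,I)$. The score of the full data is $\frac{\sqrt{dT}}\sigma\sum_iG_i$. So the Fisher information matrix of $(\tau,\omega)$ has trace $\frac{dT}{\sigma^2}\Gamma_\theta$, where
\[
\Gamma_\theta=\E\Big\|\E\Big[\sum_iG_i\,\Big|\,\tau,\omega\Big]\Big\|^2.
\]
The van Trees inequality \citep{gl} states that the Bayes risk $\E\|\hat x-\theta\|^2$ is at least $d^2$ divided by the sum of the average of this trace and the Fisher information of the prior. The product $\cos^2$ prior on $[-R/\sqrt d,R/\sqrt d]^d$ has Fisher information $\pi^2d^2/R^2$. It therefore suffices to prove $\Gamma_\theta\le Sd$ for each fixed $\theta$. By Jensen's inequality, conditioning on more information can only increase $\Gamma_\theta$.

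\emph{Local encoders.} Call a pair (device, block) a unit. There are $N\le nd$ units. Write the centered samples of unit $u$ as $\epsilon_uY_u$, where $Y_u$ has the same Gaussian law and $\epsilon_u=2\beta_u-1$ is an independent uniform sign.

Condition on $\omega$ and all $Y_u$. The data of unit $u$ now depend only on $\beta_u$, and every function of a bit is affine. Hence each word is an adaptively chosen affine function of $\beta$ modulo $q$. Moreover, $\sum_iG_i=\sum_u\epsilon_uv_u$, where $v_u$ is determined by $Y_u$ and is standard Gaussian on the block of $u$. Lemma~\ref{lem:clean}, rescaled by $\max_u\|v_u\|$, and the bound $\E\max_u\|v_u\|^2\le4\ell\ln(2nd)$ give $\Gamma_\theta=\cO(\ell q^2bW\ln^2(2nd))$.

\emph{Rare overflow.} Reveal, step by step, the residue submitted by each individual device. Given $\omega$ and the revealed past, the data of different devices remain independent. Before a step with submitted integers $m_i$, put
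\[
p_i=1-\max_y\Prob(m_i\equiv y\!\!\pmod q\mid\text{past},\omega),\qquad\lambda=\sum_ip_i.
\]
The Kolmogorov--Rogozin inequality \citep{rogozin} states that independent integer variables satisfy
\[
\max_y\Prob\Big(\sum_im_i=y\Big)\le C_0\Big(\sum_i\big(1-\max_y\Prob(m_i=y)\big)\Big)^{-1/2}
\]
for an absolute constant $C_0$. Thus, if $\lambda>\lambda_0\eqdef4C_0^2(q+1)^2$, the sum is more than $q/2$ from its center with conditional probability at least $1/2$. Stop revealing just before the first such step. By Assumption~\ref{as:safe}, the event $F$ that we stop in this way has probability at most $2/n^2$.

Let $\Pi$ be the revealed record. In a step with $\lambda\le\lambda_0$, the residues have conditional entropy at most
\[
\sum_ip_i\ln\frac{eq}{p_i}\le\lambda\ln\frac{eqn}\lambda\le\lambda_0\ln(eqn)+1.
\]
So $\mathrm H(\Pi\mid\omega)=\cO(q^2W\ln(nq))$.

Let $\Pi'$ consist of $\omega$, $\Pi$ and, on the event $F$, all the data. It determines $\tau$, and the $G_i$ are independent given $\Pi'$. For $i\ne j$, it follows that $\E\ip{\E[G_i\mid\Pi']}{\E[G_j\mid\Pi']}=\E\ip{G_i}{G_j}=0$. Hence
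\[
\Gamma_\theta\le\sum_i\E\big\|\E[G_i\mid\Pi,\omega]\big\|^2+\sum_i\E\big[\|G_i\|^21_F\big].
\]
A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\mathcal N(0,I)$. By independence of the $G_i$, the first sum is therefore at most $2\sum_i\mathrm I(G_i;\Pi\mid\omega)\le2\mathrm H(\Pi\mid\omega)$. This step is the argument for broadcast protocols, as in \citet{bho}. By Cauchy--Schwarz, the second sum is at most $nd\sqrt{3\Prob(F)}\le3d$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:stoch}}

\begin{proof}
Let $\Int$ round each coordinate at random, without bias, to a neighboring integer, as in \citet{intsgd}. Put $\alpha=\sqrt{dT}/\sigma$ and $y_i=\Int(\alpha\bar\xi_i)$. The coordinates of $y_i-\alpha\theta$ are centered and sub-Gaussian with variance proxy $5/4$. Let $\gamma=\min\{n^{-2},\sigma^2/(nTR^2)\}$ and $L=\ln(6nd/\gamma)$.

A device can clip the coordinates of $y_i$ at $\pm\lceil\alpha R+\sqrt{3L}\rceil$ and broadcast them bit by bit, using $\widetilde\cO(d)$ words. A given coordinate is clipped with probability at most $2e^{-L}$. If $q^2<20L$, let the first $s$ devices do this, at a cost of $\widetilde\cO(sd)=\widetilde\cO(sd/q^2)$.

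Otherwise, let $h$ be the largest power of two not exceeding $\min\{s,q^2/(20L)\}$. Device 1 broadcasts $y_1$. For $m=2,4,\dots,h$, the first $m$ devices add their vectors, with twice the previous sum as the center. Then each of $\lfloor s/h\rfloor-1$ further groups of $h$ devices adds its vectors, with the sum of the first group as the center.

Until the first failure, a sum minus its center is a difference of two independent sums with equally many terms, at most $h$ each. A given coordinate of it reaches $q/2$ in absolute value with probability at most $2e^{-q^2/(20h)}\le2e^{-L}$. If it does not, the sum is recovered from its residue.

In both cases there are at most $3nd$ failure events, so with probability at least $1-\gamma$ we obtain the exact sum of at least $s/2$ of the $y_i$. Divide their average by $\alpha$ and project onto the ball of radius $R$. Then $\E\|\hat x-\theta\|^2\le\frac{5\sigma^2}{2sT}+4R^2\gamma=\cO(\sigma^2/(sT))$.
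\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
(i) If $q\le n$, concavity gives $\phi(q/n)\ge q/n$. If $q>n$, then $\phi(q/n)\ge\max\{1,\ln(q/n)\}$. In both cases $(\ln q)/n=\cO(\delta^2)\,\phi(q/n)$. Now apply Theorems~\ref{th:lower} and~\ref{th:upper}.

(ii) For $q\le n$ we have $c_{n,q}=\cO(\frac qn\ln\frac{2n}q)$. The lower bound follows from Theorem~\ref{th:lower} if $\varepsilon\le1/(9n^2)$, and from Theorem~\ref{th:const} otherwise.

For the upper bound we use Kashin's representation \citep{lv}: there is a $d\times2d$ matrix $U$ with orthonormal rows such that every $a$ in the unit ball equals $Uz$ for some $z$ with $\|z\|_\infty=\cO(d^{-1/2})$. Each device rounds its $2d$ coefficients to $\cO(\ln(1/\varepsilon))$ binary digits. Each digit is then added in groups of $q-1$ devices, which cannot overflow. The cost is $\cO(nd\ln(1/\varepsilon)/q)$.

(iii) Since $T\ge\sigma^2/R^2$, Theorem~\ref{th:stoch} shows that an error of $\cO(\sigma^2/(nT))$ forces $S+\pi^2=\Omega(n)$. This gives the lower bound, and Proposition~\ref{pr:stoch} with $s=n$ gives the upper bound.
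\end{proof}

\end{document}
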